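# Beyond Greedy in Contextual Submodular Prediction: √k Policies at a Time Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders, summarizers and motion planners map a context to a list of $k$ items, which is then scored by a submodular reward. Existing reductions learn one policy at a time and earn a $1-1/e$ fraction of the best list of $k$ policies. We show that, for coverage rewards and their concave generalizations, a single no-regret learner over *tuples of $O(\sqrt k/\epsilon)$ policies* earns a $1-\epsilon$ fraction, with no realizability assumption. For a class of $N$ policies and fixed $\epsilon$, the running time depends on $N$ as $N^{O(\sqrt k)}$. Any learner that outputs $k$ policies needs $N^{\Omega(k)}$ under Gap-ETH.

We also prove matching lower bounds for reductions. Tuples of size $o(\sqrt k)$ cannot improve on $1-1/e$ by any constant, whatever the amount of data. Above this threshold, tuples of size $r$ require and suffice with $2^{\Theta(k/r)}\ln N$ examples, up to factors polynomial in $k$. For general monotone submodular rewards, the threshold moves from $\sqrt k$ to $\Omega(k)$.

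## 1. Introduction

A robot that tries several grasps succeeds if one of them works. A page of articles succeeds if the reader likes one, and a summary is credited once for each fact it covers. In each case a learner sees features of the situation and proposes $k$ items whose values overlap. The natural benchmark is the best list of $k$ policies from a class $\Pi$.

Ross, Zhou, Yue, Dey and Bagnell (2013) showed that one no-regret learner over $\Pi$ is enough to earn $1-1/e$ of this benchmark. Their algorithm, SCP, matches the guarantee of the clairvoyant greedy algorithm. The remaining $1/e$ appears to require searching over whole lists. Running greedy on blocks of $r$ policies improves its guarantee by only $O(r/k)$.

In this paper, we determine how many policies must be learned jointly to recover the missing reward. For coverage rewards, including the success probability and abandonment objectives of Ross et al., and for their ROUGE objective, order $\sqrt k$ suffices. Our learner never finds a good list of policies. It keeps one distribution over $r$-tuples of policies, and at each context it builds a list of *items* whose $r$-wise statistics imitate that distribution.

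The table summarizes the results for a fixed $\epsilon>0$ and $|\Pi|\le N$. The constants $c,C>0$ depend only on $\epsilon$.

| Rewards | Tuple size $r$ | Examples | Attainable value |
|---|---|---|---|
| Coverage | $r\le c\sqrt k$ | any number | at most $(1-1/e)\,\mathrm{OPT}+\epsilon$ |
| Coverage | any | at most $k^{-C}2^{ck/r}\ln N$ | at most $(1-1/e)\,\mathrm{OPT}+\epsilon$ |
| Coverage and concave generalizations | $r\ge C\sqrt k$ | $k^{C}2^{Ck/r}\ln N$ | **at least $\mathrm{OPT}-\epsilon$** |
| Monotone submodular | $r\le ck$ | any number | at most $(1-1/e)\,\mathrm{OPT}+\epsilon$ |

So for coverage rewards, beating greedy slightly and matching the optimal list require the same order of tuple size. The three worst-case lower bounds are unconditional. They allow unlimited computation and $N^{1/3}$ calls to an oracle that optimizes *any* objective over $r$-tuples.

## 2. Related Work

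Two lines of work meet in this paper.

The first reduces list prediction to simpler learning problems. Streeter and Golovin (2008) use one online learner per position, Dey et al. (2012) extend this to policies, and Ross et al. (2013) use a single learner. Later work improves the regret (Harvey et al., 2020) and the bandit guarantees (Nikolaou and Terzi, 2026), with ratio $1-1/e$ for general coverage rewards.

That ratio is optimal for efficient offline maximization (Nemhauser and Wolsey, 1978; Feige, 1998). Manurangsi (2020, Corollary 2) proves that, under Gap-ETH, no algorithm running in time $h(k)\cdot(\text{input size})^{o(k)}$ approximates maximum $k$-coverage within $1-1/e+\epsilon$. This applies to learners that must output $k$ policies even when there are only two items: take the sets as policies and the elements as contexts. Our learner avoids the bound by being improper, as Hazan et al. (2012) do for online max-cut. We know of no earlier method that approaches the optimal list, for arbitrary policy classes and coverage rewards, with dependence $N^{o(k)}$ on the class.

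The second line approximates Boolean functions by polynomials. The OR of $k$ bits has approximate degree $\Theta(\sqrt k)$ (Linial and Nisan, 1990; Nisan and Szegedy, 1994), which underlies agnostic learning of disjunctions (Kalai et al., 2008). Degree can be traded against coefficient size (Servedio et al., 2012). The dual objects are distributions that small sets of coordinates cannot distinguish (Špalek, 2008; Bogdanov et al., 2016, 2019).

These results are the source of our exponents. They concern estimating the value of a given list, whereas a list predictor must construct one, and a lower bound must defeat every list it could construct. For the construction we adapt the projection technique of Cutkosky and Orabona (2018). Our bound for general rewards builds on the multi-peak functions of Dobzinski and Vondrák (2013), which we extend to let a set lie near many peaks at once.

## 3. Background

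Let $\mathcal S$ be a set of $n\ge2$ items. A reward $f$ maps lists of items to $[0,1]$, with $f(\emptyset)=0$. It is *monotone submodular* if adding items never lowers it and the gain from an item never increases as the list grows.

We call $f$ **saturating** if it is a finite sum
$$f(L)=\sum_j w_j\min\{1,h_j(L)\},\qquad h_j(L)=\sum_i a_j(L_i), \tag{1}$$
with $w_j\ge0$ and $a_j:\mathcal S\to[0,1]$. It is a **coverage** reward if every $a_j$ is $\{0,1\}$-valued. It is a **success** reward if, in addition, there is a single term of weight 1.

The best score among the listed items is a coverage reward, and ROUGE recall is saturating. More generally, let $\phi$ be concave and nondecreasing with $\phi(0)=0$. On finitely many arguments, $\phi$ is a nonnegative combination of functions $\min\{\theta,\cdot\}$. Hence, on lists of length at most $k$, the form (1) includes all sums of such functions of nonnegative additive scores.

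### 3.1 Learning Problem

A policy maps a context $x\in\mathcal X$ to an item. The class $\Pi$ contains at most $N$ policies, where $N\ge2$. For a tuple $\pi$ of policies, $\pi(x)$ is the corresponding tuple of items.

**Online.** In round $t$ the learner sees $x_t$, predicts $L_t\in\mathcal S^k$, and then sees $f_t$. The sequence is arbitrary.

**Batch.** Examples $(x,f)$ are drawn from an unknown distribution $D$, and
$$\mathrm{OPT}=\max_{\pi^*\in\Pi^k}\mathbb E_D[f(\pi^*(x))].$$
An **$r$-reduction**, for $1\le r\le k$, is a randomized algorithm that knows $\mathcal X,\mathcal S,k$ and $N$. It receives $T$ independent examples and the context of an independent test example, and outputs a list of length $m$. Its *value* is its expected test reward. It accesses $\Pi$ only through at most $Q$ oracle calls, of two kinds:

1. A *cost-sensitive call* supplies contexts $x_i$ and vectors $u_i:\mathcal S^r\to\mathbb R$. It returns a maximizer of $\sum_i u_i(\pi(x_i))$ over $\pi\in\Pi^r$.
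2. A *general call* supplies any total order on $r$-tuples of functions $\mathcal X\to\mathcal S$. It returns the largest element of $\Pi^r$.

Returned policies can be evaluated everywhere at no charge. General calls simulate cost-sensitive calls. With independent Gumbel perturbations, they also sample from exponential weights. Thus SCP and the method of Dey et al., run over $\Pi$, are 1-reductions. Our batch upper bound uses cost-sensitive calls, and our lower bounds allow general calls.

## 4. Contextual List Optimization with Tuples of Policies

For $L\in\mathcal S^k$, let $q_L$ be the distribution on $\mathcal S^r$ obtained by sampling $r$ positions of $L$ with replacement. Let
$$K=\operatorname{conv}\{q_L:L\in\mathcal S^k\}.$$
A distribution $p$ on $\Pi^r$ induces, at each context $x$, the distribution $q_{p,x}$ of $\pi(x)$ for $\pi\sim p$.

We first replace the reward by a linear function of $q_L$. Fix a polynomial $P$ of degree at most $r$ with $P(0)=0$, intended to approximate $\min\{1,\cdot\}$ from below. Its Bernstein coefficients $b_0,\dots,b_r$ are defined by
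$$P(ky)=\mathbb E\big[b_{\mathrm{Bin}(r,y)}\big]\quad\text{for } y\in[0,1].$$
Put $W=\max_i|b_i|$. For a reward of the form (1), define
$$g_f(s_1,\dots,s_r)=\sum_j w_j\,\mathbb E[b_{Z_j}],$$
where $Z_j$ is a sum of independent Bernoulli variables with means $a_j(s_1),\dots,a_j(s_r)$. Then
$$\langle g_f,q_L\rangle=\sum_j w_jP(h_j(L)),\qquad \|g_f\|_\infty\le W. \tag{2}$$
The identity holds because $Z_j\sim\mathrm{Bin}(r,h_j(L)/k)$ when $s\sim q_L$. The bound holds because $b_0=0$, so $|g_f(s)|\le W\sum_jw_j\Pr[Z_j\ge1]\le Wf(s)$.

For example, $r=2$ and $P(h)=2h-h^2$ give $b_1=k$ and $b_2=2k-k^2$. A pair is rewarded for one hit and penalized for a redundant second hit.

The learner's distribution $q_{p,x}$ need not lie in $K$, so it may describe no actual list. We project it onto $K$ and charge the learner for the distance.

> **Algorithm 1.** List prediction with one learner over $r$-tuples.
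>
> For $t=1,\dots,T$:
> 1. Get the online learner's distribution $p_t$ on $\Pi^r$. Observe $x_t$ and set $q_t=q_{p_t,x_t}$.
> 2. Find a distribution $\nu_t$ on $\mathcal S^k$ such that $\hat q_t=\mathbb E_{L\sim\nu_t}[q_L]$ minimizes $\|q_t-\hat q_t\|_1$.
> 3. From the dual of this linear program, get $\sigma_t\in[-1,1]^{\mathcal S^r}$ with $\langle\sigma_t,q_t-q\rangle\ge\|q_t-\hat q_t\|_1$ for all $q\in K$.
> 4. Predict $L_t\sim\nu_t$ and observe $f_t$.
> 5. Set $u_t=g_{f_t}-W\sigma_t$. Update the learner with gain $u_t(\pi(x_t))$ for each $\pi\in\Pi^r$.

### 4.1 Reduction to Cost-Sensitive Classification

When $\Pi$ is too large to enumerate, the same idea gives a batch method. Take examples $(x_t,f_t)$ for $t\le T'$. Take $T'-1$ further contexts and insert the test context at a uniformly random position, obtaining $x'_1,\dots,x'_{T'}$. Solve
$$\max_p\ \frac1{T'}\sum_{t}\langle g_{f_t},q_{p,x_t}\rangle\quad\text{subject to}\quad q_{p,x'_t}\in K\ \text{ for all }t. \tag{3}$$
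At the test context $x$, write $q_{p,x}=\mathbb E_{L\sim\nu}[q_L]$ and output $L\sim\nu$.

### 4.2 Theoretical Guarantees

The regret of the learner in Algorithm 1 is
$$R=\max_{\pi\in\Pi^r}\sum_t u_t(\pi(x_t))-\sum_t\langle u_t,q_t\rangle.$$
Its gains lie in $[-2W,2W]$, so exponential weights guarantees $R\le W\sqrt{8Tr\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1)$ and $C\sqrt k/\epsilon\le r\le k$. There is a choice of $P$ with*
$$W\le\sqrt{r+1}\;2^{Ck/(\epsilon^2r)}$$
*such that, for every sequence of contexts and saturating rewards, Algorithm 1 satisfies*
$$\sum_{t}\mathbb E_{L\sim\nu_t}[f_t(L)]\ \ge\ (1-\epsilon)\max_{\pi^*\in\Pi^k}\sum_t f_t(\pi^*(x_t))-R.$$

With exponential weights, a round takes $O(rN^r)+\mathrm{poly}(n^k)$ operations, in addition to computing $g_{f_t}$. The second term does not involve $\Pi$. Its exponent is unavoidable under Gap-ETH, because the case of constant policies contains maximum coverage with $n$ sets.

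For coverage rewards the ratio can be made explicit. It improves when the comparator has little redundancy.

**Theorem 2.** *Let $2\le r\le k$ be even and let $\Delta\in\{1,\dots,k\}$. There is a choice of $P$ with $W\le\sqrt{r+1}\,(2k)^r$ such that the following holds. For every sequence of contexts and coverage rewards, and every $\pi^*\in\Pi^k$ with $h_j(\pi^*(x_t))\le\Delta$ for every term of every $f_t$,*
$$\sum_t\mathbb E_{L\sim\nu_t}[f_t(L)]\ \ge\ \tanh^2\!\big(r/\sqrt\Delta\big)\sum_tf_t(\pi^*(x_t))-R.$$
*For $\Delta=1$, the factor can be replaced by $1$.*

The choice $\Delta=k$ is always valid, and beats $1-1/e$ once $r\ge1.1\sqrt k$. At the other extreme, learning *pairs* gives vanishing regret against every list that never covers the same element twice.

**Theorem 3.** *With $r,\epsilon$ and $W$ as in Theorem 1, program (3) gives an $r$-reduction for saturating rewards with $m=k$ and value at least $(1-\epsilon)\mathrm{OPT}-\epsilon$. It uses $T=O(W^2r\epsilon^{-2}\ln N)$ examples and $\mathrm{poly}(n^r,T)$ cost-sensitive calls.*

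## 5. Limits of Reductions

SCP earns a $1-e^{-m/k}$ fraction of OPT with lists of length $m$. We now show that, outside the regime of Theorem 3, this entire curve is optimal. Throughout this section, fix $\epsilon\in(0,1)$ and $\mu\ge1$, and let $m\le\mu k$. The constants $c,C>0$ depend only on $\epsilon$ and $\mu$.

### 5.1 Coverage Rewards

**Theorem 4.** *For every $k\ge C$ there is a set of at most $k^C$ items with the following property. Let $N\ge2^{7k}$, and take any $r$-reduction with $T$ examples and at most $N^{1/3}$ general calls. Suppose that*
$$r\le c\sqrt k\qquad\text{or}\qquad T\le k^{-C}2^{ck/r}\ln N.$$
*Then there is an instance with success rewards on which $\mathrm{OPT}\ge1-\epsilon$ and the reduction has value at most $1-e^{-m/k}+\epsilon$.*

For fixed $k$ and $n$, the number of calls needed to beat greedy therefore drops from $N^{\Omega(1)}$ to $\mathrm{polylog}\,N$ as $r$ passes through order $\sqrt k$. Theorems 3 and 4 also identify the price of data-efficiency: with $\mathrm{poly}(k)\ln N$ examples, the threshold is $r=\Theta(k/\log k)$.

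The proof constructs a random list that almost always succeeds, although any $c\sqrt k$ of its entries are independent of the reward.

### 5.2 General Submodular Rewards

Submodularity alone does not give a square-root saving.

**Theorem 5.** *If arbitrary monotone submodular rewards are allowed, the conclusion of Theorem 4 holds for all $r\le ck$ and all $T$, with at most $2k^2$ items.*

This separation persists when $\Pi$ is given explicitly. A *statistical query* of tolerance $\zeta$ returns the mean of a $[-1,1]$-valued function of $(x,f)$ to within $\zeta$.

**Theorem 6.** *Let $k\ge C$, $N\ge k^C$ and $\zeta\le\epsilon/2$. There is an explicit class of at most $N$ policies, on at most $2k^2$ items, with the following property. Suppose an algorithm makes $Q$ statistical queries of tolerance $\zeta$. Suppose also that, on every distribution with monotone submodular rewards and $\mathrm{OPT}\ge1-\epsilon$, it outputs with probability at least $1/2$ a predictor of value above $1-e^{-m/k}+\epsilon$. Then $(Q+1)/\zeta^2\ge N^{ck}$.*

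In contrast, Algorithm 1 can be run on estimated expected gains. For saturating rewards it then uses $N^{O(\sqrt k)}$ statistical queries of tolerance $2^{-O(\sqrt k)}$.

Two questions remain open. We do not determine the exact ratio when $r/\sqrt k$ is a fixed constant. Also, Theorem 4 concerns oracle access, and does not show that an explicit class requires time $N^{\Omega(\sqrt k)}$ for coverage rewards.

## A. Proofs of Theoretical Results

### A.1 Preliminaries

We use three published results.

- **Jackson's theorem.** An even, $2\pi$-periodic, $\Lambda$-Lipschitz function is uniformly within $O(\Lambda/\ell)$ of a cosine polynomial of degree $\ell$.
- **Optimization and separation** (Grötschel et al., 1988, Theorem 6.4.9). For rational polytopes, each of linear optimization and separation can be solved with polynomially many calls to the other. The polynomial is in the dimension, the facet complexity and the input length.
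- **Indistinguishability** (Bogdanov et al., 2019, Theorem 1.2). Suppose two permutation-invariant distributions on $\{0,1\}^k$ have equal marginals on every $d$ coordinates. For $1\le d<r\le k/64$, their marginals on any $r$ coordinates are within total variation distance $O(r^{3/2})e^{-d^2/(1156r)}$.

We write $\mathsf T_\ell$ for the Chebyshev polynomial of degree $\ell$. The first two lemmas serve the upper bounds.

**Lemma 1.** *For $\epsilon\in(0,1)$ there is a polynomial $P$ of degree $O(\sqrt k/\epsilon)$ with*
$$(1-\epsilon)\min\{1,h\}\le P(h)\le\min\{1,h\}\quad\text{for all }h\in[0,k].$$

*Proof.* Write $\min\{1,h\}=\frac h{1+h}\rho(h)$, where $\rho(h)=1+\min\{h,1/h\}\ge1$. Let $\eta=\epsilon/4$, and let $\ell$ be a large enough multiple of $\sqrt k/\epsilon$.

Substitute $h=k(1-\cos\theta)/2$. Since $|dh/d\theta|\le\sqrt{kh}$ and $|\rho'(h)|\le\min\{1,h^{-2}\}$, the function $\rho$ is $\sqrt k$-Lipschitz in $\theta$. Jackson's theorem gives a polynomial $\tilde\rho(h)$ of degree at most $\ell$ with $|\tilde\rho/\rho-1|\le\eta$ on $[0,k]$.

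Let $E(h)=\mathsf T_\ell(1-2h/k)/\mathsf T_\ell(1+2/k)$. Then $E(-1)=1$, and $|E|\le1/(1+2\ell^2/k)\le\eta$ on $[0,k]$. So
$$P(h)=h\cdot\frac{1-E(h)}{1+h}\cdot\frac{\tilde\rho(h)}{(1+\eta)^2}$$
is a polynomial of degree at most $2\ell$. Its ratio to $\min\{1,h\}$ lies between $\big(\frac{1-\eta}{1+\eta}\big)^2\ge1-\epsilon$ and $1$. ∎

**Lemma 2.** *If $P$ has degree $d\le r$, then $W\le\sqrt{r+1}\;2^{d(d+1)/(r+1)}\max_{[0,k]}|P|$.*

*Proof.* We use the Bernstein–Durrmeyer operator (Derriennic, 1981). Let $y$ be uniform on $[0,1]$ and let $Z\sim\mathrm{Bin}(r,y)$. Then $Z$ is uniform on $\{0,\dots,r\}$. Define $\mathsf B$ between the two $L^2$ spaces by $(\mathsf Bb)(y)=\mathbb E[b_Z\mid y]$. Its adjoint is conditional expectation given $Z$, and
$$\mathbb E[y^\ell\mid Z]=\frac{(Z+1)\cdots(Z+\ell)}{(r+2)\cdots(r+\ell+1)}.$$
Thus the self-adjoint operator $\mathsf{BB}^*$ maps $y^\ell$ to a polynomial of degree $\ell$ with leading coefficient
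$$\gamma_\ell=\prod_{i=1}^\ell\frac{r+1-i}{r+1+i}.$$
On polynomials of degree at most $d$, its smallest eigenvalue is $\gamma_d>0$.

Let $\bar P(y)=P(ky)$. The vector $b=\mathsf B^*(\mathsf{BB}^*)^{-1}\bar P$ satisfies $\mathsf Bb=\bar P$, so it is the vector of Bernstein coefficients. Hence
$$\frac{W^2}{r+1}\le\mathbb E[b_Z^2]=\langle(\mathsf{BB}^*)^{-1}\bar P,\bar P\rangle\le\frac{\max|\bar P|^2}{\gamma_d}.$$
Finally, $\ln\frac{1+u}{1-u}$ is convex on $[0,1)$ and vanishes at $0$. Therefore
$$\ln\frac1{\gamma_d}\le\frac{d+1}{r+1}\sum_{i=1}^d\ln\frac{d+1+i}{d+1-i}=\frac{d+1}{r+1}\ln\binom{2d+1}{d}\le\frac{d(d+1)}{r+1}\ln4.\qquad∎$$

The next lemma turns a random list whose small parts reveal little about the reward into a hard learning problem. We write $L_I$ for the entries of $L$ in positions $I$.

**Lemma 3.** *Let $(\omega,L)$ be a random pair, where $\omega$ indexes a finite family of rewards and $L\in\mathcal S^k$. Suppose that:*

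1. *$\mathbb E[f_\omega(L)]\ge\alpha_1$;*
2. *$\mathbb E[f_\omega(L')]\le\alpha_0$ for every fixed $L'\in\mathcal S^m$;*
3. *for every $I$ of size $r$, the law of $(\omega,L_I)$ has $\chi^2$-divergence at most $\tau$ from the product of its marginals.*

*Let $N\ge2^{7k}$, $Q\le N^{1/3}$, $\tau T\le\frac13\ln N$ and $\eta>0$. Then every $r$-reduction has value at most $\alpha_0+2k\,2^{-k/6}+\eta$ on some instance with rewards from this family and $\mathrm{OPT}\ge\alpha_1-\eta$.*

*Proof.* Let $\mathcal X$ be a large finite set and let $G=\lfloor N/k\rfloor$. Independently for each $x$, draw a copy $(\omega_x,L^1_x)$ of $(\omega,L)$ and independent copies $L^2_x,\dots,L^G_x$ of $L$. Group $j$ consists of the $k$ policies $x\mapsto L^j_{x,i}$. Let $\Pi$ be the union of all groups, and let $\Pi_0$ be the union of groups $2,\dots,G$. An example is $(x,f_{\omega_x})$ with $x$ uniform.

Fix the reduction's coins, the training contexts and the test context. Let $\omega_{\rm tr}$ collect the $\omega_x$ at training contexts. The *reference run* is the run whose oracle uses $\Pi_0$. It depends only on $(\omega_{\rm tr},\Pi_0)$. If the test context is not a training context, its expected reward is therefore at most $\alpha_0$.

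For $|I|=r$, let $\mathcal E_I$ be the event that adding the policies in positions $I$ of group 1 would change the answer to some call of the reference run. A tuple involves at most $r$ members of group 1. So the real and reference runs coincide unless some $\mathcal E_I$ occurs.

First bound $\mathcal E_I$ under the *null law*, in which group 1 is also independent of the $\omega_x$. On $\mathcal E_I$, the first answer where the runs differ contains a policy that belongs to group 1 and to no other group. The real run returns at most $rQ$ policies, so at most $rQ$ groups have such an exclusive policy returned. Under the null law the groups are exchangeable, and the real run depends on them only through their union. Hence $\Pr_{\rm null}[\mathcal E_I]\le rQ/G$.

The event $\mathcal E_I$ depends only on $\omega_{\rm tr}$, $\Pi_0$ and positions $I$ of group 1. The true and null laws of these variables differ only at training contexts, independently across those contexts. Their likelihood ratio thus has second moment at most $(1+\tau)^T\le N^{1/3}$. By Cauchy–Schwarz and $G\ge N/(2k)$,
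$$\Pr\Big[\bigcup_I\mathcal E_I\Big]\le2^k\sqrt{N^{1/3}rQ/G}\le2k\,2^kN^{-1/6}\le2k\,2^{-k/6}.$$

Averaged over instances, the value is at most $\alpha_0+2k\,2^{-k/6}+T/|\mathcal X|$. By the law of large numbers, group 1 has value at least $\alpha_1-\eta$ with probability tending to 1 as $|\mathcal X|\to\infty$. Conditioning on this event and taking $|\mathcal X|$ large gives the instance. ∎

The following is a dual polynomial for OR in the style of Špalek (2008). We choose its nodes so that the first moment is close to 1, which is what produces the exact constant $1-1/e$. Write $\delta_0$ for the point mass at the zero vector and $|z|$ for Hamming weight.

**Lemma 4.** *Let $M\ge11$ be an integer, $k\ge M^2$ and $d=\lfloor\sqrt k/M\rfloor$. There are nonnegative permutation-invariant measures $A,A'$ on $\{0,1\}^k\setminus\{0\}$ such that $\delta_0+A$ and $A'$ have equal marginals on every $d$ coordinates, and $\int|z|\,dA\le1+11/M$.*

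*Proof.* Take the nodes $1$, $M$ and $M^2j^2$ for $1\le j\le d$. For each node $t$, let $\lambda_t=\prod_{t'\ne t}t'/(t'-t)$, the product being over the other nodes. Lagrange interpolation gives $P(0)=\sum_t\lambda_tP(t)$ for every polynomial of degree at most $d$.

Let $U_t$ be uniform on vectors of weight $t$, and set
$$A=\sum_{\lambda_t<0}|\lambda_t|U_t,\qquad A'=\sum_{\lambda_t>0}\lambda_tU_t.$$
The $U_t$-probability of a pattern on $d$ coordinates is a polynomial in $t$ of degree $d$. So the marginals of $\delta_0+A$ and $A'$ agree.

Since $\lambda_1>0$, the node 1 does not contribute to $A$. For the other nodes,
$$M|\lambda_M|=\frac M{M-1}\prod_{j=1}^d\Big(1-\frac1{Mj^2}\Big)^{-1}\le\frac1{1-3/M}\le1+\frac6M,$$
$$M^2j^2|\lambda_{M^2j^2}|=\frac{M^2j^2}{(M^2j^2-1)(Mj^2-1)}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac3{Mj^2}.$$
The second bound sums over $j$ to at most $5/M$. ∎

The last lemma builds a submodular function that is nearly 1 on a prescribed family of sets, called peaks.

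**Lemma 5.** *For every $\delta\in(0,1/5)$ there is $\beta\in(0,\delta)$ with the following property. Let $k\ge2$, and let $\mathcal C$ be a family of $k$-subsets of $\mathcal S$ whose pairwise intersections have size at most $\beta k$. There is a monotone submodular $f:2^{\mathcal S}\to[0,1]$ with $f(\emptyset)=0$ such that:*

1. *$f(O)\ge1-5\delta$ for every $O\in\mathcal C$;*
2. *$f(S)\le1-e^{-|S|/k}$ whenever $|S\cap O|\le2\delta k$ for all $O\in\mathcal C$.*

*Proof.* **Construction.** Fix a smooth nondecreasing function $\xi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $t\in[0,1]$, define
$$\kappa(t)=(1-\delta)\int_0^t\xi\Big(\frac u{2\delta}\Big)du,\qquad\psi(t)=\int_0^t\frac{\kappa(u)}{1-\kappa(u)}du.$$
Then $\psi=\psi'=\psi''=0$ on $[0,2\delta]$. Since $1+\psi'=1/(1-\kappa)$ and $t-5\delta\le\kappa(t)\le1-\delta$,
$$1\le1+\psi'\le\frac1\delta,\qquad0\le\psi''\le(1-\delta)(1+\psi')^2,\qquad1+\psi(1)\ge\ln\frac1{5\delta}. \tag{4}$$

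For $y\in[0,1/k]^{\mathcal S}$, write $y(O)=\sum_{s\in O}y_s$ and define
$$v_s=1-\xi\Big(\sum_{O\ni s}\xi\big(y(O)/\delta\big)\Big),\qquad t_O=\sum_{s\in O}v_sy_s,\qquad H=y(\mathcal S)+\sum_{O\in\mathcal C}\psi(t_O).$$
The weights $v_s$ switch off items shared by two heavily used peaks. Let $\Phi=1-e^{-H}$ and
$$f(S)=\min\{1-\delta,\ \Phi(\mathbf 1_S/k)\}.$$

At $y=\mathbf 1_O/k$, every other peak has mass at most $\beta<\delta$. So $t_O=1$, and (4) gives property 1. Under the hypothesis of property 2, all $t_O\le2\delta$, so $H=|S|/k$. It remains to prove monotonicity and submodularity.

**Few peaks matter at any point.** Let $\Lambda=\ln(1/\delta)+1$ and fix $y$ with $y(\mathcal S)\le\Lambda$. Call a peak *active* if $y(O)\ge\delta$, and *live* if $t_O>2\delta$. Live peaks are active.

Let $J=\lceil(\Lambda+2)/\delta\rceil$ and require $\beta\le J^{-2}$. Fewer than $J$ peaks are active, since the union of $J$ of them would have mass at least $J\delta-J^2\beta>\Lambda$. Inactive peaks contribute nothing to $v_s$ near $y$. So the first and second partial derivatives of $v_s$ are bounded in terms of $\delta$ alone, and the first derivatives are nonpositive. Below, the constants in $O(\cdot)$ depend only on $\delta$.

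An item in two live peaks has $v_s=0$. In a live peak $O$, an item belonging to no other active peak has $v_s=1$ near $y$. The other items of $O$ have total mass at most $J\beta$. Hence, for a live peak $O$ and items $a\ne b$,
$$\partial_at_O=v_a\mathbf 1[a\in O]+O(\beta),$$
$$\partial_a\partial_bt_O=\mathbf 1[a\in O]\,\partial_bv_a+\mathbf 1[b\in O]\,\partial_av_b+O(\beta)\le O(\beta).$$

**Derivatives of $\Phi$.** Only live peaks contribute to the first and second derivatives of $H$. Let $e_a=1+v_a\sum_{O\ni a}\psi'(t_O)$, which lies in $[1,1/\delta]$. Then $\partial_aH=e_a+O(\beta)$, and
$$\partial_a\partial_bH\le v_av_b\sum_{O\ni a,b}\psi''(t_O)+O(\beta)\le(1-\delta)e_ae_b+O(\beta).$$
For the last step, if $v_av_b>0$ then at most one term of the sum is nonzero. Apply (4) to that term, together with $v(1+\psi')\le1+v\psi'$ for $v\in[0,1]$.

For small enough $\beta$, it follows that $\partial_a\Phi\ge0$ and
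$$\partial_a\partial_b\Phi=e^{-H}\big(\partial_a\partial_bH-\partial_aH\,\partial_bH\big)\le e^{-H}\big(-\delta+O(\beta)\big)\le0.$$

**Passing to sets.** It suffices to check monotonicity and submodularity on quadruples $S,\ S+a,\ S+b,\ S+a+b$. If $|S|\ge k\ln(1/\delta)$, then $f=1-\delta$ on all four, because $H\ge y(\mathcal S)$. Otherwise the rectangle spanned by the four points satisfies $y(\mathcal S)\le\Lambda$. Integrating the derivative bounds gives both properties for $\Phi$. The concave nondecreasing map $\min\{1-\delta,\cdot\}$ preserves them. ∎

### A.2 Proofs of Main Results

For $\pi^*\in\Pi^k$, let $p^*$ be the distribution on $\Pi^r$ that samples $r$ positions of $\pi^*$ with replacement. At every context,
$$q_{p^*,x}=q_{\pi^*(x)}\in K.$$

**Proof of Theorem 1.** Write $g_t=g_{f_t}$ and $q_t^*=q_{p^*,x_t}$. By step 3 of the algorithm and $\|g_t\|_\infty\le W$,
$$\begin{aligned}\langle u_t,q_t^*-q_t\rangle&=\langle g_t,q_t^*-\hat q_t\rangle+\langle g_t,\hat q_t-q_t\rangle+W\langle\sigma_t,q_t-q_t^*\rangle\\&\ge\langle g_t,q_t^*-\hat q_t\rangle.\end{aligned}$$
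Since $p^*$ does not depend on $t$, the left side sums to at most $R$. So for any choice of $P$,
$$\sum_t\langle g_t,\hat q_t\rangle\ge\sum_t\langle g_t,q_t^*\rangle-R. \tag{5}$$
Take $P$ from Lemma 1. By (2), $\langle g_t,\hat q_t\rangle\le\mathbb E_{\nu_t}[f_t]$ and $\langle g_t,q^*_t\rangle\ge(1-\epsilon)f_t(\pi^*(x_t))$. Lemma 2 gives the bound on $W$. ∎

**Proof of Theorem 2.** Take $P=1-E^2$, where $E(h)=1-h$ if $\Delta=1$, and otherwise
$$E(h)=\mathsf T_{r/2}\Big(\frac{\Delta+1-2h}{\Delta-1}\Big)\Big/\mathsf T_{r/2}\Big(\frac{\Delta+1}{\Delta-1}\Big).$$
We have $P(0)=0$ and $P\le1$. So $P(h)\le\min\{1,h\}$ at nonnegative integers, the only arguments that occur for coverage rewards.

If $\Delta=1$, then $P(1)=1$. Otherwise the denominator of $E$ equals $\cosh(r\operatorname{artanh}\Delta^{-1/2})\ge\cosh(r/\sqrt\Delta)$, so $P\ge\tanh^2(r/\sqrt\Delta)$ on $[1,\Delta]$. The guarantee follows from (2) and (5).

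Finally, $E$ is a product of at most $r/2$ factors $1-h/t_i$ with $t_i\in[1,\Delta]$. Thus $|P|\le k^r$ on $[0,k]$, and Lemma 2 bounds $W$. ∎

**Proof of Theorem 3.** Take $P$ from Lemma 1 and $T'=\lceil16W^2r\epsilon^{-2}\ln N\rceil$.

As $p$ varies, the vectors $(q_{p,x})_x$ over the $2T'$ sampled contexts form a polytope with $0/1$ vertices in dimension $2T'n^r$. Linear optimization over it is one cost-sensitive call, so separation takes polynomially many calls. Separation over $K$ needs no calls, and $K$ has facet complexity $\mathrm{poly}(n^r,\log k)$. Round the entries of each $g_{f_t}$ to within $\epsilon/4$. Then $\mathrm{poly}(n^r,T')$ calls find the vectors $q_{\hat p,x}$ of a feasible $\hat p$ that is $\epsilon/2$-optimal for (3).

Let $V_1(p)$ be the objective of (3). Let $V_2(p)$ be the same average over the second sample, using its unseen rewards. The test example occupies a uniform position that is independent of the ordered second sample. By (2), the reduction's value is therefore at least $\mathbb E[V_2(\hat p)]$.

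The function $V_1-V_2$ is linear in $p$. At each of the at most $N^r$ tuples, it is centered and sub-Gaussian with variance proxy $2W^2/T'$. Hence
$$\mathbb E\max_p\big(V_1(p)-V_2(p)\big)\le2W\sqrt{r\ln N/T'}\le\epsilon/2.$$
Let $\pi^*$ attain OPT. Since $p^*$ is always feasible,
$$\mathbb E[V_2(\hat p)]\ge\mathbb E[V_1(p^*)]-\epsilon\ge(1-\epsilon)\mathrm{OPT}-\epsilon.\qquad∎$$

**Proof of Theorem 4.** We construct a pair $(\omega,L)$ for Lemma 3. Fix a large integer $M$ depending on $\epsilon$ and $\mu$. Take $A,A'$ and $d$ from Lemma 4, and let $a$ be the mass of $A$. Then $A'$ has mass $1+a$. Let $\theta_r$ be the total variation distance between the $r$-coordinate marginals of $(\delta_0+A)/(1+a)$ and $A'/(1+a)$.

**Two laws.** Let $\Gamma_0=(\delta_0+A/M)/(1+a/M)$, a distribution on $\{0,1\}^k$. For a measure $X$, write $X^{(b)}$ for the $M$-fold product with $X$ in factor $b$ and $\delta_0$ in the others. Expanding the product gives
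$$\Gamma_0^{\otimes M}=(1+a/M)^{-M}\Big[\frac1M\sum_{b=1}^M(\delta_0+A)^{(b)}+\Xi\Big],$$
where $\Xi\ge0$ collects the terms with at least two factors of $A$. Define
$$\Gamma_1=(1+a/M)^{-M}\Big[\frac1M\sum_{b=1}^M(A')^{(b)}+\Xi\Big].$$
This is a probability distribution on $M$-tuples of vectors, and it gives no mass to the all-zero tuple. Restrict all $M$ vectors to a common set of $r$ coordinates. Since $1+a\le(1+a/M)^M$, the restrictions of $\Gamma_1$ and $\Gamma_0^{\otimes M}$ are within distance $\theta_r$.

**Items and rewards.** Let $B=M^4k$ and $\ell=M^3+13M^2$. An item is an $M$-tuple $s=(s_1,\dots,s_M)$ of subsets of $[B]$, each of size at most $\ell$. There are at most $(B+1)^{\ell M}\le k^C$ items.

Let $\omega$ be uniform on $[B]^M$. The success reward $f_\omega$ equals 1 exactly when some listed item $s$ has $\omega_b\in s_b$ for some $b$.

**The list.** Label each cell $(b,j)\in[M]\times[B]$ with a vector $z_{b,j}\in\{0,1\}^k$. The $M$ cells $(b,\omega_b)$ are labeled jointly from $\Gamma_1$. All other cells are labeled independently from $\Gamma_0$. Component $b$ of item $L_i$ is the set $\{j:z_{b,j}(i)=1\}$, replaced by $\emptyset$ if its size exceeds $\ell$.

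**Condition 1.** Condition on $\omega$ and the labels of the cells $(b,\omega_b)$. Some pair $(b,i)$ has $z_{b,\omega_b}(i)=1$. The number of other $j$ with $z_{b,j}(i)=1$ is binomial. By Lemma 4, its mean and variance are at most
$$B\cdot\frac{1+11/M}{Mk}=M^3+11M^2\le2M^3.$$
By Chebyshev's inequality, it reaches $\ell$ with probability at most $1/M$. Otherwise the component is kept and $f_\omega(L)=1$. So we may take $\alpha_1=1-1/M$.

**Condition 2.** A fixed list of $m$ items contains at most $m\ell$ points in each component. The $\omega_b$ are independent, so its expected reward is at most
$$1-\Big(1-\frac mk\cdot\frac{1+13/M}{M}\Big)^M.$$
For large $M$, this is at most $\alpha_0=1-e^{-m/k}+\epsilon/2$, uniformly over $m\le\mu k$.

**Condition 3.** The entries $L_I$ are a fixed function of the labels restricted to coordinates $I$. Given any $\omega$, these restricted labels are within distance $\theta_r$ of independent $\Gamma_0$ labels, whose law does not depend on $\omega$. So the law of $(\omega,L_I)$ is within $2\theta_r$ of the product of its marginals. Its density $\rho$ with respect to that product is at most $B^M$. Therefore
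$$\chi^2=\mathbb E(\rho-1)^2\le B^M\,\mathbb E|\rho-1|\le4B^M\theta_r=:\tau.$$

If $r\le\sqrt k/(2M)$, then $r\le d$ and $\tau=0$, so any $T$ is allowed. For general $r$, apply the indistinguishability theorem when $d<r\le k/64$, and use $\theta_r\le1$ when $r>k/64$. Since $d^2\ge k/(4M^2)$, in all cases $3\tau\le k^C2^{-ck/r}$ for suitable $c$ and $C$.

Either hypothesis of the theorem thus gives $\tau T\le\frac13\ln N$. Lemma 3, with $\eta=\epsilon/4$ and $k$ large, completes the proof. ∎

**Proof of Theorem 5.** Take $\delta=\epsilon/10$ and $\beta$ from Lemma 5, and let $r\le\beta k$. Let $\mathbb F$ be a prime field with $k\le|\mathbb F|\le2k$, and let $\mathcal S=[k]\times\mathbb F$. Identify $z\in\mathbb F^k$ with the list $((i,z_i))_{i\le k}$ and with its underlying set.

Let $\mathcal R\subseteq\mathbb F^k$ be the Reed–Solomon code of dimension $r$. Distinct codewords agree in fewer than $r$ positions, and any $r$ positions of a uniform codeword are uniform. For $\omega\in\mathbb F^k$, let $f_\omega$ be the function of Lemma 5 with peaks $\omega+\mathcal R$, applied to the set of listed items.

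Draw $\omega$ uniformly, and draw $L$ uniformly from $\omega+\mathcal R$. Then $f_\omega(L)\ge1-\epsilon/2$. Any $r$ entries of $L$ are independent of $\omega$, so $\tau=0$.

Fix a set $S$ of at most $m$ items. A union bound over codewords and subsets of $S$ shows that some peak meets $S$ in more than $2\delta k$ items with probability at most
$$|\mathbb F|^r\,2^m\,|\mathbb F|^{-2\delta k}\le2^{\mu k}k^{-\delta k}.$$
For large $k$, Lemma 5 therefore gives
$$\mathbb E[f_\omega(S)]\le1-e^{-m/k}+\epsilon/2. \tag{6}$$
Apply Lemma 3 with $\eta=\epsilon/4$. ∎

**Proof of Theorem 6.** We use the orthogonality argument of Blum et al. (1994). Keep the preceding construction, with $r=\lfloor\beta k\rfloor$. Let $\mathbb G$ be a prime field with $N/(2k)\le|\mathbb G|\le N/k$. A context is a uniform array $x\in\mathbb F^{[k]\times\mathbb G}$, and the policies are $\pi_{i,j}(x)=(i,x_{i,j})$.

For $J\in\mathbb G^k$, write $x_J=(x_{i,J_i})_{i\le k}$. Under $D_J$, the reward is $f_\omega$ with $\omega$ uniform on $x_J-\mathcal R$. Then $x_J$ is a peak, so $\mathrm{OPT}\ge1-\epsilon$. Under $D_0$, let $\omega$ be uniform and independent of $x$. The density of $D_J$ with respect to $D_0$ is
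$$\rho_J=|\mathbb F|^{k-r}\,\mathbf 1[x_J-\omega\in\mathcal R].$$

Let $J$ range over a Reed–Solomon code of dimension $r$ in $\mathbb G^k$. For $J\ne J'$, condition on $\omega$ and on the fewer than $r$ array entries that $x_J$ and $x_{J'}$ share. Under $D_0$, the densities $\rho_J$ and $\rho_{J'}$ are then independent, each with mean 1. So the functions $\rho_J-1$ are orthogonal in $L^2(D_0)$, with squared norms at most $|\mathbb F|^k$. By Bessel's inequality, the means of a $[-1,1]$-valued function under $D_J$ and $D_0$ differ by more than $\zeta$ for at most $|\mathbb F|^k/\zeta^2$ values of $J$.

Fix the algorithm's coins and answer each query with its mean under $D_0$. Apply the last bound to the $Q$ queries and to the reward of the resulting predictor. For all but $(Q+1)|\mathbb F|^k/\zeta^2$ values of $J$, the answers are valid for $D_J$, and by (6) the predictor has value at most $1-e^{-m/k}+\epsilon$.

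Averaging over the coins and over $J$, success with probability $1/2$ requires
$$\frac{Q+1}{\zeta^2}\ge\frac{|\mathbb G|^r}{2|\mathbb F|^k}\ge\frac{(N/2k)^{\lfloor\beta k\rfloor}}{2(2k)^k}\ge N^{ck},$$
where the last step uses $N\ge k^C$. ∎
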